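# ONE RETAINED ESTIMATE MATCHES SUBQUADRATIC MEMORY TO FIRST ORDER

Claude

*Autonomous unpublished manuscript*

*Smooth rotation-invariant experiments, finitely many visits, and a vanishing hint*

## ABSTRACT

Suppose a learner visits several datasets, possibly returning to some, and can carry only $o(d^2)$ bits between visits. Is anything worth carrying besides its current estimate of the $d$-dimensional parameter? We show that, to first order, nothing is. The likelihoods need no parametric form. We assume a standard Gaussian prior, a fixed finite schedule, and conditionally independent datasets whose laws are rotation-equivariant and mildly smooth. If all learners receive Gaussian hints of suitable vanishing precision, the running posterior mean is asymptotically sufficient for every such memory. A competitor's excess risk is then its mean squared distance from that estimate on the same data. Without hints, the scalar recursion of expectation propagation lower-bounds the risk whenever the single-dataset Bayes errors concentrate and are right-continuous in the side information. For Lipschitz Bayes rules, $O(d\log d)$ bits attain this bound. We deduce the exact first-order risk of sequential Gaussian PCA with $N\gg d$ samples, when the batches share a leading eigenvector and have independent, uniformly oriented bulks. With two batches and $\log N=o(d)$, a subquadratic summary of the first can be efficient if and only if its eigengaps are asymptotically equal.

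## 1 INTRODUCTION

Once a dataset is out of reach, is any compact record of it more useful than the estimate fitted to it? Anonymous (2027) studies this question for an isotropic Gaussian spike. There a stored eigenvector and a few scalars lose nothing to first order. That paper also shows that its scalar harmonic update stops matching pooled PCA when the eigengaps differ, but it does not rule out other algorithms. When a stored estimate does lose information, many repairs suggest themselves: more eigenvectors, sketches, replay buffers, low-rank curvature, or ensembles.

We compare the running estimate with all of them at once. A competitor may compute without limit during a visit and may write anything into its memory, provided that it writes $o(d^2)$ bits. Under rotational symmetry, the error of the posterior mean looks like white noise to every such memory. The learner therefore gains nothing by planning for later visits, and the best that it can do is estimate well now.

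The algorithms here are old. Announcing posterior expectations goes back to Geanakoplos & Polemarchakis (1982), and carrying a mean with a scalar precision is assumed-density filtering or expectation propagation (Opper, 1998; Minka, 2001). Related recursions are optimal within classes of first-order methods (Celentano et al., 2020). Memory lower bounds are known for particular models, generally up to constant or larger factors (Sharan et al., 2019; Pensia et al., 2026; OpenAI, 2026). Our contribution is a converse with the exact constant, valid against arbitrary computation and derived from symmetry.

**Contributions.** All three results concern a fixed finite schedule and $o(d^2)$ bits.

1. **Sufficiency without a likelihood formula.** Take a Gaussian parameter with any fixed number of columns, and smooth, equivariant, conditionally independent datasets. With vanishing hints, the running posterior mean contains all but $o(d)$ nats of any memory's information about the parameter. Every asymptotically optimal learner tracks it on the same realization (Theorem 3.1).
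2. **An exact pseudocount recursion.** For a vector parameter with regular Bayes errors, expectation propagation gives a lower bound without hints, including when datasets are revisited. The bound is attained when the Bayes rules are Lipschitz (Theorem 3.2).
3. **The price of unequal gaps.** For Gaussian PCA with $N\gg d$ and independently oriented bulks, we compute the optimal first-order risk. A first batch contributes only the harmonic mean of its information spectrum, and the resulting loss can be arbitrarily large (Corollaries 5.1 and 5.2).

### 1.1 Paper organization

Section 2 gives the model and Section 3 the theorems. Section 4 describes the argument, and Section 5 treats PCA. Sections 6 and 7 cover earlier work and scope. Complete proofs are in Appendices A to C.

## 2 LEARNING FROM DISCARDED DATASETS

### 2.1 Model and warm start

Fix integers $q,J,T$ and let $d\to\infty$. The parameter $w\in\mathbb R^{d\times q}$ has independent $N(0,1)$ entries. Unmarked norms are Euclidean or Frobenius, and $g$ denotes a fresh standard Gaussian array. A *Gaussian observation of precision $s$* is

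$$Y_s=sw+\sqrt s\,g. \tag{2.1}$$

Every learner sees a warm start $Z=Y_{s_0}$, where $s_0\ge0$ is fixed. The value $s_0=0$ is a cold start. Write $\operatorname{mmse}(V)=\mathbb E\|w-\mathbb E[w\mid V]\|^2$.

Dataset $D_j$, for $1\le j\le J$, has law $P_{j,w}$ on a standard Borel space with a measurable action of $O(d)$. We make three assumptions.

- **(I) Independence.** The datasets are independent given $w$.
- **(E) Equivariance.** If $D\sim P_{j,w}$ and $O\in O(d)$, then $O\cdot D\sim P_{j,Ow}$.
- **(S) Smoothness.** For each $j$, $\ \lim_{\sigma\downarrow0}\limsup_d d^{-1}I(w;D_j\mid w+\sigma g)=0$.

The information in (S) is at most $\mathbb E\,\mathrm{KL}(P_{j,w}\|P_{j,w+\sigma g})$, so a bound of $C\sigma^2d$ on this divergence suffices. Observations within a dataset may be dependent and non-Gaussian.

**Supervised models.** Let a design $X$, independent of $w$, be invariant under right rotations, with $\mathbb E\|X\|^2=O(d)$. Let the labels depend on $Xw$ through any channel whose divergence is at most $C\|Xw-Xw'\|^2$. Then (E) and (S) hold.

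**PCA with $O(d)$ samples.** Let $v=w/\|w\|$ be the leading eigenvector of a Gaussian covariance with a uniformly oriented bulk. Its spectrum may be arbitrary within a compact subset of $(0,\infty)$. Coupling two covariances by the plane rotation from $v$ to $v'$ bounds the divergence by $Cd\|v-v'\|^2$, which gives (S).

### 2.2 Three protocols indexed by visits

Fix a schedule $j_1,\dots,j_T\in\{1,\dots,J\}$. It is *one-pass* if no index repeats.

**Arbitrary memory: write any $M$ bits.** At visit $t$, a protocol writes a message $\pi_t$ using $Z$, $D_{j_t}$, the earlier messages, and shared or private randomness. The transcript $\Pi_t=(\pi_1,\dots,\pi_t)$ has at most $M$ bits. The output $\widehat w_t$ may use everything available at that visit. A streaming algorithm with an $M$-bit state gives a $TM$-bit protocol by writing down its state after each visit.

**Running posterior mean: write the current estimate.** Reveal a public hint $Y^{(t)}$, a Gaussian observation of precision $\varepsilon_t$. Set $A_0=Z/(1+s_0)$ and

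$$A_t=\mathbb E[w\mid\mathcal V_{t-1},Y^{(t)},D_{j_t}]+d^{-1}g. \tag{2.2}$$

For a one-pass schedule, $\mathcal V_{t-1}=A_{t-1}$. Otherwise $\mathcal V_{t-1}$ lists all earlier estimates and hints. The last term in (2.2) only serves to permit rounding.

**Pseudocount protocol: write a vector with a scalar weight.** Given rules $f_t$ and scalars $r_t>0$, start from $h_0=Z$ and $h_1=\dots=h_J=0$. At a visit to $j=j_t$, put $h_{-j}=\sum_{i\ne j}h_i$ and

$$x_t=f_t(h_{-j},D_j),\qquad h_j\leftarrow x_t/r_t-h_{-j}. \tag{2.3}$$

The subtraction keeps a revisited dataset from being counted twice. A one-pass schedule needs to store only $x_t$.

## 3 SUFFICIENCY OF THE RUNNING ESTIMATE

**Theorem 3.1 (Same-realization sufficiency).** *Assume (I), (E), and (S). Fix a schedule and a budget $M=o(d^2)$. There are deterministic hint precisions $\varepsilon_1,\dots,\varepsilon_T$, each tending to zero with $d$, with the following property. For every $t\le T$ and every $M$-bit protocol, even one that sees the hints,*

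$$I(\Pi_t;w\mid A_t)=o(d). \tag{3.1}$$

*Every output with $\mathbb E\|\widehat w_t\|^2=O(d)$ satisfies*

$$\mathbb E\|\widehat w_t-w\|^2=\mathbb E\|A_t-w\|^2+\mathbb E\|\widehat w_t-A_t\|^2+o(d). \tag{3.2}$$

*A protocol that sees the hints and writes $O(d\log d)$ bits has risk at most $\mathbb E\|A_t-w\|^2+o(d)$.*

The hint precisions depend on the model, schedule, and budget, but not on the competitor. Some perturbation is needed at this generality: in cold-start PCA, sign symmetry makes the posterior mean zero however informative the data are.

### 3.1 Statistical payoff

In the hinted experiment, raising the budget from order $d\log d$ to $M=o(d^2)$ does not improve the first-order risk. By (3.2), the optimal estimate is also essentially unique. A learner with the same risk must return $A_t$, up to $o(d)$ in mean square, on the same data.

The sufficiency extends to unforeseen data. Let $D'$ be any future observation independent of the past given $w$, with or without symmetry. Then (3.1) implies $I(\Pi_t;w\mid A_t,D')=o(d)$.

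### 3.2 The pseudocount recursion

Let $q=1$. Call dataset $j$ *regular at $s$*, with value $\varphi_j(s)>0$, if

$$\frac{\|w-\mathbb E[w\mid Y_s,D_j]\|^2}{d}\xrightarrow{\ \mathbb P\ }\varphi_j(s),
\qquad
\lim_{\lambda\downarrow0}\liminf_d\frac{\operatorname{mmse}(Y_{s+\lambda},D_j)}d=\varphi_j(s). \tag{3.3}$$

This condition concerns one dataset and involves no memory constraint. Start from $p_0=s_0$ and $p_1=\dots=p_J=0$. At a visit to $j=j_t$, set

$$c_t=\sum_{i\ne j}p_i,\qquad r_t=\varphi_j(c_t),\qquad p_j\leftarrow\frac1{r_t}-1-c_t. \tag{3.4}$$

**Theorem 3.2 (Exact risk without hints).** *Let $q=1$ and assume (I), (E), and (S). Suppose dataset $j_t$ is regular at $c_t$ for every $t\le T$.*

*(a) Every protocol with $o(d^2)$ bits has $\liminf_d d^{-1}\mathbb E\|\widehat w_t-w\|^2\ge r_t$.*

*(b) Suppose also that there are rules $f_t(z,D)$, Lipschitz in $z$ uniformly in $D$ and $d$, with*

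$$\mathbb E\|f_t(Y_{c_t},D_{j_t})-w\|^2=r_td+o(d).$$

*Then (2.3), rounded to $O(d\log d)$ bits, has risk $r_td+o(d)$, and (3.2) holds with $x_t$ in place of $A_t$.*

For a regular dataset with a log-concave likelihood, the posterior mean is such a rule. Its Jacobian in $z$ is the posterior covariance, which is at most the identity (Brascamp & Lieb, 1976).

## 4 WHY ONE ESTIMATE IS ENOUGH

During a visit, the learner knows the whole shape of the posterior. To measure how much of that shape $M$ bits can convey, draw $k$ independent posterior copies of the estimation error.

First, suppose a little extra Gaussian information barely lowers the Bayes risk. Then the posterior has no dominant directions, and $k\ll d$ copies are nearly orthogonal. The hints serve to reach such a point.

Second, an observer without the dataset sees these copies in a uniformly random orientation. They therefore resemble $k$ independent Gaussian vectors, whatever the likelihood was.

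Third, an $M$-bit message moves their joint law by at most $M$ in average relative entropy. Relative entropy from a product law is superadditive, so a single copy moves by about $M/k$ at most.

The true error is distributed as one copy. All losses are $o(d)$ when

$$M/d\ll k\ll d,$$

and such a $k$ exists precisely when $M=o(d^2)$. Conditional independence carries the bound through revisits. For Theorem 3.2, we also show that each improvement in the estimate can be coupled to a new Gaussian observation, so precisions add.

## 5 INTERPRETING THE RECURSION THROUGH PCA WITH UNEQUAL GAPS

Batch $j$ contains $n_j$ independent samples from $N(0,\Sigma_j)$ in $\mathbb R^{d+1}$, where

$$\Sigma_j=\lambda_j(vv^\top+B_j),\qquad \|v\|=1,\quad \lambda_j>0. \tag{5.1}$$

The bulk $B_j$ acts on $v^\perp$ and has deterministic eigenvalues in $[c_0,1-c_0]$, for a fixed $c_0>0$. Its eigenbasis is uniformly random and independent across batches. With $N=\sum_jn_j$, assume

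$$d\to\infty,\qquad N/d\to\infty,\qquad n_j/N\to\alpha_j>0.$$

Suppose the spectral distribution of the information operator

$$H_j=\alpha_j(I-B_j)^2B_j^{-1}\quad\text{on }v^\perp \tag{5.2}$$

converges to $\eta_j$. Define the normalized risk $\mathcal R(\widehat v)=(N/d)\sup_v\mathbb E\sin^2\angle(\widehat v,v)$, where the expectation includes the bulk orientations. Starting from $p_1=\dots=p_J=0$, set

$$c_t=\sum_{i\ne j_t}p_i,\qquad\rho_t=\int\frac{\eta_{j_t}(dh)}{c_t+h},\qquad p_{j_t}\leftarrow\frac1{\rho_t}-c_t. \tag{5.3}$$

**Corollary 5.1 (Exact first-order PCA risk).** *In this model, for any fixed schedule, every protocol with $o(d^2)$ bits has $\liminf\mathcal R(\widehat v_t)\ge\rho_t$. A protocol with $O(d\log N)$ bits, given the scalars $\alpha_j$ and $\rho_1,\dots,\rho_T$, has $\limsup\mathcal R(\widehat v_t)\le\rho_t$.*

For one historical batch followed by one new batch, the recursion reads

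$$p_1=\Big(\int h^{-1}\,\eta_1(dh)\Big)^{-1},\qquad\rho_2=\int\frac{\eta_2(dh)}{p_1+h}. \tag{5.4}$$

The history is worth the harmonic mean of its information spectrum. For the spike $\sigma^2I+\Delta vv^\top$, this pseudocount is proportional to the historical sample size. Then $\rho_2=(\sigma^2+\Delta)\sigma^2/\Delta^2$, the constant in Anonymous (2027).

**Corollary 5.2 (Equal gaps are necessary).** *In the same model, take $J=2$ and the schedule $(1,2)$. Let $\mathcal R_{\rm full}$ be the least risk with both batches available, and let $\mathsf V$ be the variance of $1/h$ under $\eta_1$. For positive constants $c,C$ depending only on $c_0,\alpha_1,\alpha_2$,*

$$c\mathsf V-o(1)\le\rho_2-\mathcal R_{\rm full}\le C\mathsf V+o(1). \tag{5.5}$$

*Suppose $\log N=o(d)$. Then some $o(d^2)$-bit summary attains $\mathcal R_{\rm full}+o(1)$ if and only if $\eta_1$ is a point mass. For each $\epsilon>0$, a summary with $O_\epsilon(d^2)$ bits attains $\mathcal R_{\rm full}+\epsilon+o(1)$.*

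The loss has no universal bound. Take $H_2=I$ and $\eta_1=\beta\delta_\beta+(1-\beta)\delta_{1/\beta}$ with $0<\beta<1$. Then $p_1\le1$, so $\rho_2\ge1/2$. By Appendix C.4, $\mathcal R_{\rm full}\to\int(1+h)^{-1}d\eta_1\le2\beta$.

## 6 RELATED WORK

**Memory lower bounds.** High-moment arguments yield memory–sample tradeoffs for discrete learning (Raz, 2017), regression (Sharan et al., 2019), and non-Gaussian component analysis (Pensia et al., 2026). Our use of $k$ copies against $M$ bits is an entropic relative of those arguments. Dudeja & Hsu (2024) and Garg et al. (2026) treat several passes in planted models. OpenAI (2026) uses residual subspheres to show that noiseless Gaussian regression with $o(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ samples. These works reach horizons that we do not. We know of no published sufficiency or exact-risk theorem for subquadratic memory over general equivariant likelihoods.

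**Posterior summaries and message passing.** Recursion (2.3) is scalar expectation propagation (Minka, 2001; Opper & Winther, 2005). Rangan et al. (2019) prove its state evolution for rotation-invariant linear models. Appendix B borrows their device of conditioning on earlier vectors and using the remaining symmetry. Celentano et al. (2020) and Dudeja et al. (2024) prove optimality of message passing in specified models and within specified iterative classes. Aaronson (2005) bounds the communication that Bayesian agents need in order to agree.

**Continual learning and PCA.** Li et al. (2025) study memory tradeoffs within quadratic regularization, and Karpel et al. (2026) optimize an isotropic penalty. Averaging gives efficient streaming PCA for a fixed distribution with unequal gaps (Tripuraneni et al., 2018); see also Pham et al. (2026). This is consistent with Corollary 5.2, because there the new samples have the same geometry as the old ones. Model (5.1) is a partial version of common principal components (Flury, 1984).

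**Proof ingredients.** Regularizing a posterior with vanishing side information follows Montanari (2008). Lemma A.2 is close to the covariance bounds of stochastic localization (El Alaoui & Montanari, 2022). Lemma A.3 uses the product structure of transcripts, as in Bar-Yossef et al. (2004).

## 7 LIMITATIONS AND EXTENSIONS

The schedule and the number of columns are fixed, and the errors are $o(d)$ without a rate. The matching protocols may use unrestricted workspace during a visit, and computing a posterior mean may be expensive. The explicit recursion is proved only for $q=1$. Priors with a preferred basis, such as sparse priors, are not covered.

Assumption (I) excludes a nuisance parameter shared across datasets. In particular, Section 5 does not cover a stationary stream with unequal gaps. Its full-data benchmark is the best estimator, which need not be pooled PCA when the bulks differ.

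## 8 CONCLUSION

Under the stated independence, symmetry, and smoothness assumptions, a subquadratic memory preserves the location and overall scale of a posterior. To first order it preserves nothing else. In regular models this makes an estimate and its pseudocount an optimal record, even when that record falls well short of the discarded data.

## A PROOF DETAILS FOR THE MAIN THEOREM

Write $X\approx X'$ when $\mathbb E\|X-X'\|^2=o(d)$, and let $P_V$ be the orthogonal projection onto $V$. We may assume $M\ge d$. Our bounds are uniform over deterministic protocols, so randomized protocols follow by conditioning on all their seeds. We repeatedly use

$$I(X;w\mid U,V)\le I(X;w,V\mid U)=I(X;w\mid U)\quad\text{if }V\perp X\mid(w,U). \tag{A.1}$$

### A.1 Side information and posterior spread

The sum of independent Gaussian observations is sufficient for them, and their precisions add. The I–MMSE identity (Guo et al., 2005) states that

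$$I(w;Y_\lambda\mid V)=\tfrac12\int_0^\lambda\operatorname{mmse}(V,Y_x)\,dx.$$

The integrand is nonincreasing.

**Lemma A.1.** *For $x\ge0$ and $\lambda>0$,*

$$\operatorname{mmse}(U,V,Y_x)\ge\operatorname{mmse}(V,Y_{x+\lambda})-2I(U;w\mid V)/\lambda.$$

*Proof.* For $x=0$,

$$\tfrac\lambda2\operatorname{mmse}(V,Y_\lambda)\le I(w;Y_\lambda\mid V)\le I(w;U\mid V)+I(w;Y_\lambda\mid U,V),$$

and the last term is at most $\frac\lambda2\operatorname{mmse}(U,V)$. In general, replace $V$ by $(V,Y_x)$ and use (A.1). □

**Lemma A.2.** *Let $a$ be a function of $F$ with $\mathbb E\|w-a\|^2\le\operatorname{mmse}(F,Y_\lambda)+\omega$. Let $V\subset\mathbb R^d$ be a random subspace of dimension at most $n$, independent of $w$ given $F$. Then*

$$\mathbb E\|P_V(w-a)\|^2\le nq/\lambda+\omega.$$

*Proof.* Regard $e=w-a$ as a vector in $\mathbb R^{dq}$. Put $K=\mathbb E[ee^\top\mid F]$ and $K_0=K(I+\lambda K)^{-1}$. The estimator $a+K_0(Y_\lambda-\lambda a)$ has error $(I+\lambda K)^{-1}e-\sqrt\lambda K_0g$, whose mean square is $\mathbb E\operatorname{tr}K_0$. Hence $\mathbb E\operatorname{tr}(K-K_0)\le\omega$.

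We have $K-K_0\succeq0$ and $K_0\preceq I/\lambda$. A projection $P$ of rank at most $nq$ therefore satisfies $\operatorname{tr}(PK)\le nq/\lambda+\operatorname{tr}(K-K_0)$. Take expectations. □

### A.2 Two facts about symmetry

For a finite list $\mathcal A$ of vectors or matrices, let $G_{\mathcal A}$ be the subgroup of $O(d)$ fixing all their columns.

**(G1)** *If $\xi$ has an $O(d)$-invariant law and contains the list $\mathcal A$, then its law given $\mathcal A$ is almost surely $G_{\mathcal A}$-invariant.*

Given $\xi$, draw $O$ uniformly from $G_{\mathcal A}$. It suffices to show that $O\xi$ has the law of $\xi$. Let $U$ be independent and uniform on $O(d)$. The stabilizer of $U\mathcal A$ is $UG_{\mathcal A}U^{-1}$, so the same randomization turns $U\xi$ into $UO\xi$. The matrix $UO$ is uniform and independent of $\xi$. Thus both $U\xi$ and its randomization have the law of $\xi$.

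**(G2)** *If $\bar P$ is the average of $P$ over a compact group and $Q$ is invariant, then*

$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|\bar P)+\mathrm{KL}(\bar P\|Q).$$

We use this only for positive continuous densities. It holds because $\log(d\bar P/dQ)$ is invariant and so has the same integral under $P$ and $\bar P$.

### A.3 Records and revisits

A *record* is a sequence of lists $\mathcal A_0=(Z)$ and $\mathcal A_t=(\mathcal A_{t-1},\mathcal B_t)$. Each block $\mathcal B_t$ contains at most two $d\times q$ matrices. It is drawn by an equivariant kernel from $(w,\mathcal A_{t-1},D_{j_t})$ and satisfies

$$\iota_t:=I(\mathcal B_t;w\mid\mathcal A_{t-1},D_{j_t})=o(d). \tag{A.2}$$

The joint law of $w$, the datasets, and the record is then rotation-invariant.

Let $a_t$ be a specified linear combination, with deterministic coefficients, of the matrices in $\mathcal A_t$. Take $a_0=Z/(1+s_0)$. We strengthen the competitor by showing it $\mathcal A_t$ at visit $t$. Define

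$$\delta_t=d^{-1}\sup I(\Pi_t,\mathcal A_t;w\mid a_t),$$

where the supremum is over deterministic $M$-bit protocols. Thus $\delta_0=0$.

**Lemma A.3.** *Every such protocol has $I(\Pi_t;w\mid\mathcal A_t,D_{j_t})\le\delta_{t-1}d$.*

*Proof.* Put $j=j_t$ and $\mathcal A=\mathcal A_{t-1}$. Conditioning independent variables on an observation of one of them preserves independence. By induction, the datasets are independent given $(w,\mathcal A)$. For the same reason they are independent given $(w,\mathcal A,\Pi_u)$ for each $u<t$.

The message $\pi_t$ is a function of $(\Pi_{t-1},\mathcal A_t,D_j)$. Removing $\mathcal B_t$ by (A.1) gives

$$I(\Pi_t;w\mid\mathcal A_t,D_j)\le I(\Pi_{t-1};w\mid\mathcal A,D_j)=\sum_{u<t}I(\pi_u;w\mid\Pi_{u-1},\mathcal A,D_j).$$

Terms with $j_u=j$ vanish. In every other term, (A.1) removes $D_j$. The sum is therefore at most

$$I(\Pi_{t-1};w\mid\mathcal A)\le I(\Pi_{t-1},\mathcal A;w\mid a_{t-1})\le\delta_{t-1}d.\qquad\square$$

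### A.4 The posterior error is white

**Proposition A.4.** *Suppose $\lambda=\lambda_d\in(0,1]$ satisfies $\delta_{t-1}+M/d^2=o(\lambda)$ and*

$$\mathbb E\|w-a_t\|^2\le\operatorname{mmse}(\mathcal A_t,D_{j_t},Y_{2\lambda})+o(d). \tag{A.3}$$

*Then $\delta_t\to0$, and (3.2) holds with $a_t$ in place of $A_t$.*

*Proof.* Drop the index $t$. Put $\mathcal D=(\mathcal A,D_{j_t})$, $F=(\Pi,\mathcal D)$, and $e=w-a$. By (A.3), $\mathbb E\|a\|^2=O(d)$.

**Step 1: no preferred directions.** Lemmas A.1 and A.3 and Equation (A.3) give $\mathbb E\|e\|^2\le\operatorname{mmse}(F,Y_\lambda)+o(d)$. Lemma A.2 then yields

$$\mathbb E\|P_Ve\|^2\le nq/\lambda+o(d) \tag{A.4}$$

for every subspace $V$ of dimension at most $n$ that is independent of $w$ given $F$. Since $M\ge d$, we have $\lambda d\to\infty$.

Take $V$ to be the column span of $\widehat w-a$. Cauchy–Schwarz gives $\mathbb E\langle\widehat w-a,e\rangle=o(d)$, which proves (3.2).

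**Step 2: nearly orthogonal copies.** Let $\Gamma$ be the positive part of the $q\times q$ matrix $I-a^\top a/d$. We have

$$e^\top e=w^\top w-a^\top a-a^\top e-e^\top a.$$

Here $\mathbb E\|w^\top w-dI\|=O(\sqrt d)$, and $\mathbb E\|a^\top e\|=o(d)$ by (A.4). Taking the positive part is a contraction that fixes $e^\top e$. Hence

$$\mathbb E\|e^\top e/d-\Gamma\|\to0. \tag{A.5}$$

Set $k=\lceil\sqrt{\lambda M}\rceil$, so that $M=o(kd)$ and $k=o(\lambda d)$. Given $F$, draw independent copies $e_1,\dots,e_k$ of $e$.

Orthogonalize them successively. Let $V_i$ be spanned by the columns of $\mathcal A,U_1,\dots,U_{i-1}$, and take a polar decomposition

$$P_{V_i^\perp}e_i=\sqrt d\,U_i\Gamma_i^{1/2}.$$

Here $U_i$ has $q$ orthonormal columns in $V_i^\perp$, completed measurably if $\Gamma_i$ is singular. The subspace $V_i$ has dimension $O(k)$ and is independent of $e_i$ given $F$. By (A.4) and (A.5), $P_{V_i}e_i\approx0$ and $\mathbb E\|\Gamma_i-\Gamma\|\to0$, uniformly in $i$.

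For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|^2\le\operatorname{tr}|A-B|$ (Powers & Størmer, 1970). Therefore

$$e_i\approx\sqrt d\,U_i\Gamma^{1/2}\quad\text{uniformly in }i. \tag{A.6}$$

**Step 3: rotated copies are nearly Gaussian.** Fix $\sigma>0$ and put $\Xi=(e_i+\sigma g_i)_{i\le k}$, with fresh Gaussian arrays $g_i$. Let $P$ be the law of $\Xi$ given $(\Pi,\mathcal A)$, and let $\bar P$ be its average over $G_{\mathcal A}$. Let $\nu$ be the law of a $d\times q$ matrix with independent $N(0,\Gamma+\sigma^2I)$ rows.

For $O$ uniform on $G_{\mathcal A}$, the frame $(OU_i)_{i\le k}$ is uniform in the orthogonal complement of $\mathcal A$, given $(\Pi,\mathcal A)$. Apply the orthogonalization of Step 2 to independent standard Gaussian matrices $G_1,\dots,G_k$. This produces a frame $(U_i')$ with the same uniform law. Since $k=o(d)$, the calculation in Step 2 gives $G_i\approx\sqrt d\,U_i'$ uniformly in $i$.

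Couple the two constructions, given $(\Pi,\mathcal A)$, so that the frames coincide. Then (A.6) gives $Oe_i\approx G_i\Gamma^{1/2}$. Joint convexity of relative entropy, applied to Gaussian shifts of variance $\sigma^2$, yields

$$\mathbb E\,\mathrm{KL}(\bar P\|\nu^{\otimes k})\le\frac1{2\sigma^2}\sum_{i\le k}\mathbb E\|Oe_i-G_i\Gamma^{1/2}\|^2=o(kd). \tag{A.7}$$

**Step 4: the memory barely breaks the symmetry.** Let $Q$ be the law that $\Xi$ would have, given $\mathcal A$, if the copies were drawn given $\mathcal D$ alone. In that experiment, $\mathcal D$ and the copies have a rotation-invariant joint law. By (G1), $Q$ is $G_{\mathcal A}$-invariant.

Given $F$, the average relative entropy between the two ways of drawing $k$ copies is $kI(\Pi;w\mid\mathcal D)$. The chain rule, data processing, and Lemma A.3 give

$$\begin{aligned}
\mathbb E\,\mathrm{KL}(P\|Q)&=I(\Pi;\Xi\mid\mathcal A)+\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\Xi\mid\mathcal A)\,\|\,Q\big)\\
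&\le M+k\delta_{t-1}d=o(kd).
\end{aligned} \tag{A.8}$$

By (G2), $\mathrm{KL}(P\|\bar P)\le\mathrm{KL}(P\|Q)$. A second use of (G2), with (A.7), gives $\mathbb E\,\mathrm{KL}(P\|\nu^{\otimes k})=o(kd)$.

Relative entropy from a product law is at least the sum of the marginal relative entropies. With $w^\sigma=w+\sigma g$, each marginal of $P$ is the law of $w^\sigma-a$ given $(\Pi,\mathcal A)$. The law $\nu$ depends only on $a$. Consequently

$$I(\Pi,\mathcal A;w^\sigma\mid a)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(w^\sigma-a\mid\Pi,\mathcal A)\,\|\,\nu\big)=o(d). \tag{A.9}$$

**Step 5: removing the smoothing.** The transcript is a function of the datasets and the record, and $a$ is a function of the record. Hence

$$I(\Pi,\mathcal A;w\mid a)\le I(\Pi,\mathcal A;w^\sigma\mid a)+I(D_1,\dots,D_J,\mathcal A;w\mid w^\sigma).$$

By the chain rule and (A.1), the last term is at most

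$$\sum_jI(D_j;w\mid w^\sigma)+\tfrac12s_0\sigma^2qd+\sum_{u\le t}\iota_u.$$

Divide by $d$, let $d\to\infty$, and then let $\sigma\downarrow0$. Assumption (S), (A.2), and (A.9) give $\delta_t\to0$. □

### A.5 Choice of hints and finite precision

We now prove Theorem 3.1, using $\mathcal B_t=(Y^{(t)},A_t)$ and $a_t=A_t$. Suppose $\delta_{t-1}\to0$, and put $\lambda=(\delta_{t-1}+M/d^2)^{1/2}$.

The function $\Phi(x)=\operatorname{mmse}(\mathcal V_{t-1},D_{j_t},Y_x)$ is nonincreasing and takes values in $[0,qd]$. Among the points $3i\lambda$ with $0\le i<\lceil\lambda^{-1/2}\rceil$, there is therefore an $\varepsilon_t\le3\sqrt\lambda$ with

$$\Phi(\varepsilon_t)-\Phi(\varepsilon_t+3\lambda)\le qd\sqrt\lambda. \tag{A.10}$$

Posterior means under an invariant law are equivariant. Also $\iota_t\le\varepsilon_tqd/2=o(d)$, so this choice extends the record.

Next, $I(\mathcal A_{t-1};w\mid\mathcal V_{t-1},D_{j_t})\le\delta_{t-1}d$. The left side is zero when $\mathcal V_{t-1}$ is the whole record. In a one-pass schedule, (A.1) removes the unvisited dataset $D_{j_t}$.

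Given $(\mathcal A_{t-1},Y^{(t)},D_{j_t})$, the estimate $A_t$ is independent of $w$. Lemma A.1 thus gives

$$\operatorname{mmse}(\mathcal A_t,D_{j_t},Y_{2\lambda})\ge\Phi(\varepsilon_t+3\lambda)-2\delta_{t-1}d/\lambda.$$

Since $\mathbb E\|w-A_t\|^2=\Phi(\varepsilon_t)+q/d$, Equation (A.10) implies (A.3). Proposition A.4 completes the induction and proves (3.1) and (3.2).

For the finite-bit protocol, project the conditional mean in (2.2) onto the ball of radius $d$ and round it with error at most $d^{-2}$. This takes $O(d\log d)$ bits. Then add the noise $d^{-1}g$ from shared randomness.

Under the ideal law, the projection is active with probability at most $q/d$. Otherwise the rounded and ideal Gaussian kernels differ by at most $1/d$ in total variation. The two processes are therefore $o(1)$ apart in total variation.

Finally, project the output onto the ball of radius $2\sqrt{qd}$. This raises the ideal risk by at most $o(d)$. The loss divided by $d$ then has a bounded second moment under both laws, so the two risks differ by $o(d)$. □

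## B PROOF OF THE PSEUDOCOUNT RECURSION

Put $r_0=1/(1+s_0)$, $\Delta_0=Z$, and $j_0=0$. For $t\ge1$, define

$$b_t=\frac1{r_t}-\frac1{r_{t-1}},\qquad C_t=\sum_{u<t:\,j_u\ne j_t}\Delta_u,\qquad\mu_t=\mathbb E[w\mid C_t,D_{j_t}].$$

We construct a record with blocks $\Delta_t=b_tw+\sqrt{b_t}\,g_t$ and the following properties.

- **(B1)** We have $b_t\ge0$, and $g_t$ is standard Gaussian given $(w,\mathcal A_{t-1})$.
- **(B2)** The estimate $a_t=r_t\sum_{u\le t}\Delta_u$ satisfies $a_t\approx\mu_t$.

The noise $g_t$ will depend on the data. By (B1), the blocks nevertheless have the joint law with $w$ of independent Gaussian observations. Thus $w-a_t$ is $N(0,r_tI)$ and independent of $\mathcal A_t$. By (3.4), the current $p_i$ is the total precision of the blocks with $j_u=i$.

All normalized squared norms below have bounded second moments. Their convergence in probability therefore implies convergence in mean.

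### B.1 What the current visitor knows

Assume the record is built through time $t-1$, and put $j=j_t$.

If $u\ge1$ and $j_u\ne j$, then $D_{j_u}$ is independent of $D_j$ given $(w,\mathcal A_{u-1})$. Hence $g_u$ is standard Gaussian even given $(w,D_j,\mathcal A_{u-1})$. The warm-start noise is also independent of $(w,D_j)$. It follows that $(w,D_j,C_t)$ has the law of $(w,D_j,Y_{c_t})$. Given $D_j$, the sum $C_t$ is sufficient for the blocks that it contains.

Apply the chain rule to the remaining blocks. In each term, use (A.1) to remove the later blocks of other datasets. This gives

$$I(\mathcal A_{t-1};w\mid C_t,D_j)\le\sum_{u<t:\,j_u=j}\iota_u=o(d). \tag{B.1}$$

Let $\lambda\to0$ sufficiently slowly. Lemma A.1 and regularity give

$$\operatorname{mmse}(\mathcal A_{t-1},D_j,Y_\lambda)\ge\operatorname{mmse}(Y_{c_t+2\lambda},D_j)-o(d)\ge r_td-o(d).$$

The error $e=w-\mu_t$ has $\|e\|^2/d\to r_t$. Lemma A.2 therefore yields

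$$P_Ve\approx0,\qquad V=\operatorname{span}(\mathcal A_{t-1},\mu_t). \tag{B.2}$$

### B.2 The next Gaussian observation

Let $\bar e=w-a_{t-1}$ be the previous error. Since $\bar e-e\in V$, we have, in probability,

$$\|\bar e\|^2/d\to r_{t-1},\qquad\langle e,\bar e\rangle/d\to r_t.$$

Cauchy–Schwarz gives $r_t\le r_{t-1}$, so $b_t\ge0$. Put $\zeta=\bar e/r_{t-1}-e/r_t$. Then

$$\|\zeta\|^2/d\to b_t,\qquad\langle\zeta,\bar e\rangle/d\to0,\qquad
\Delta^*:=\frac{\mu_t}{r_t}-\frac{a_{t-1}}{r_{t-1}}=b_tw+\zeta. \tag{B.3}$$

If $b_t=0$, take $\Delta_t=0$, and (B2) follows. Assume now that $b_t>0$.

Let $W=\operatorname{span}(w,\mathcal A_{t-1})=\operatorname{span}(\bar e,\mathcal A_{t-1})$. The projection of $e$ onto $\operatorname{span}\mathcal A_{t-1}$ is negligible by (B.2). That of $\bar e$ is negligible by independence. Together with (B.3), this gives $P_W\zeta\approx0$.

Let $\mathsf n$ be the unit vector along $P_{W^\perp}\zeta$, chosen uniformly in $W^\perp$ if that projection vanishes. By (G1), $\mathsf n$ is uniform on the unit sphere of $W^\perp$ given $(w,\mathcal A_{t-1})$. With a fresh Gaussian vector $g'$, define

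$$g^\circ=P_Wg'+\|P_{W^\perp}g'\|\,\mathsf n.$$

This vector is exactly standard Gaussian given $(w,\mathcal A_{t-1})$. Since $\dim W$ is bounded, $g^\circ\approx\sqrt d\,\mathsf n$. Hence

$$\chi:=d^{-1}\mathbb E\|\sqrt{b_t}\,g^\circ-\zeta\|^2\to0.$$

For large $d$, put $\gamma=(\chi+1/d)^{1/2}$ and

$$g_t=\sqrt{1-\gamma}\,g^\circ+\sqrt\gamma\,g'',$$

with another fresh Gaussian vector $g''$. The construction is equivariant and satisfies (B1). It also gives $\Delta_t\approx\Delta^*$, which is (B2).

It remains to check (A.2). Write $\Delta_t=\sqrt{1-\gamma}\,\Delta^*+\xi+\sqrt{b_t\gamma}\,g''$, where

$$\xi=b_t(1-\sqrt{1-\gamma})w+\sqrt{1-\gamma}\,(\sqrt{b_t}\,g^\circ-\zeta).$$

The vector $\Delta^*$ is a function of $(\mathcal A_{t-1},D_j)$, and $\mathbb E\|\xi\|^2=O(\gamma^2d)$. Comparison with the law $N(\sqrt{1-\gamma}\,\Delta^*,b_t\gamma I)$ gives

$$\iota_t\le\frac{\mathbb E\|\xi\|^2}{2b_t\gamma}=o(d).$$

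This completes the construction.

### B.3 Lower bound and attainment

Adding $\iota_t$ to (B.1) gives $I(\mathcal A_t;w\mid C_t,D_j)=o(d)$. For $\lambda\to0$ sufficiently slowly, Lemma A.1 and regularity imply

$$\operatorname{mmse}(\mathcal A_t,D_j,Y_{2\lambda})\ge r_td-o(d)=\mathbb E\|w-a_t\|^2-o(d).$$

Proposition A.4 applies inductively and gives (3.2) with $a_t$. This proves (a), because any subsequence with risk $O(d)$ has $\mathbb E\|\widehat w_t\|^2=O(d)$.

For (b), orthogonality of the posterior mean gives $f_t(C_t,D_j)\approx\mu_t$. Suppose that, before visit $t$, $h_i\approx\sum_{u<t:\,j_u=i}\Delta_u$ for every $i$. Then $h_{-j}\approx C_t$, and the Lipschitz condition gives $x_t\approx\mu_t\approx a_t$. The updated $h_j$ satisfies $h_j\approx a_t/r_t-C_t$, which continues the induction.

Projecting each stored vector onto the ball of radius $d$ and rounding it with error at most one preserves these approximations. This uses $O(d\log d)$ bits. Since $x_t\approx a_t$, both claims follow. □

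## C PCA WITH UNEQUAL GAPS

We may rescale each $\lambda_j$ to one. The lower bound may reveal these scales, and the upper-bound protocol is scale-invariant. All $H_j$ have spectra in a fixed compact subset of $(0,\infty)$.

### C.1 A linear reference model

Fix $\kappa\ge1$. Let dataset $j$ consist of $H_j$ and

$$y_j=\sqrt\kappa\,w+H_j^{-1/2}\xi_j, \tag{C.1}$$

where the $\xi_j$ are independent standard Gaussian vectors. The $H_j$ are independent of each other and of $w$, and are uniformly oriented. Assumptions (I), (E), and (S) hold.

Given $Y_s$ and this dataset, the posterior is Gaussian with covariance $K_s=((1+s)I+\kappa H_j)^{-1}$ and mean

$$K_s(Y_s+\sqrt\kappa\,H_jy_j). \tag{C.2}$$

The dataset is therefore regular at every $s$, with $\varphi_j(s)=\int(1+s+\kappa h)^{-1}d\eta_j$.

Take $s_0=0$ and put $\rho_t^\kappa=\kappa r_t$. After the precisions are divided by $\kappa$, recursion (3.4) becomes (5.3) with an extra $1/\kappa$ in each $c_t$. Thus $\rho_t^\kappa=\rho_t+O(1/\kappa)$.

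By Theorem 3.2(b), protocol (2.3) estimates $\sqrt\kappa\,w$ with risk $\rho_t^\kappa d+o(d)$. In these units its limit as $\kappa\to\infty$ is

$$x_t=(c_tI+H_j)^{-1}(h_{-j}+H_jy_j),\qquad h_j\leftarrow x_t/\rho_t-h_{-j}. \tag{C.3}$$

Write this estimate as $x_t=\sum_jL_{t,j}y_j$. In operator norm, the matrices $L_{t,j}$ are bounded Lipschitz functions of $H_1,\dots,H_J$. They differ from their finite-$\kappa$ versions by $O(1/\kappa)$.

If all $y_j$ equal one vector $y$, induction gives $h_j=p_jy$ and $x_t=y$. Hence $\sum_jL_{t,j}=I$. The finite-$\kappa$ error therefore differs from $\sum_jL_{t,j}H_j^{-1/2}\xi_j$ by $O(d/\kappa)$ in mean square. Letting $d\to\infty$ and then $\kappa\to\infty$ proves

$$d^{-1}\mathbb E\Big\|\sum_jL_{t,j}H_j^{-1/2}\xi_j\Big\|^2\to\rho_t. \tag{C.4}$$

### C.2 The upper bound

Let $S_j$ be the sample covariance and put $E_j=S_j-\Sigma_j$. Gaussian covariance concentration gives $\mathbb E\|E_j\|_{\rm op}^p\le C_p(d/N)^{p/2}$ for each fixed $p$ (Vershynin, 2018, Theorem 4.6.1).

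Let $(\widehat\lambda_j,u_j)$ be the leading eigenpair of $S_j$, with $\|u_j\|=1$ and $\langle u_j,v\rangle\ge0$. The Weyl and Davis–Kahan inequalities give $|\widehat\lambda_j-1|+\|u_j-v\|\le C\|E_j\|_{\rm op}$. Projecting the eigenvalue equation onto $v^\perp$ then yields

$$u_j-v=(I-B_j)^{-1}P_{v^\perp}E_jv+O(\|E_j\|_{\rm op}^2).$$

Let $z\in\mathbb R^{n_j}$ contain the samples' coordinates along $v$. Then $P_{v^\perp}E_jv=(\|z\|/n_j)B_j^{1/2}\xi_j$, where $\xi_j$ is standard Gaussian on $v^\perp$ given $(z,B_j)$. Since $N/d\to\infty$,

$$\sqrt N(u_j-v)\approx H_j^{-1/2}\xi_j. \tag{C.5}$$

Let $\psi(x)=(1-x)^2/x$ on $[c_0,1-c_0]$, extended continuously by constants. Put $\widehat H_j=\alpha_j\psi(S_j/\widehat\lambda_j)$. Its spectrum lies in a fixed compact subset of $(0,\infty)$. Uniform polynomial approximation of $\psi$ shows that $\|\widehat H_j-\alpha_j\psi(\Sigma_j)\|_{\rm op}\to0$ in probability. The matrix $\alpha_j\psi(\Sigma_j)$ preserves $v^\perp$ and equals $H_j$ there.

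Run (C.3) in $\mathbb R^{d+1}$ with $(\widehat H_j,u_j)$ in place of $(H_j,y_j)$. Because the coefficient matrices sum to the identity, Equation (C.5) and the fourth-moment bound on $E_j$ give

$$\sqrt N(x_t-v)\approx\sum_jL_{t,j}H_j^{-1/2}\xi_j.$$

Now use (C.4) and $\sin\angle(x_t,v)\le\|x_t-v\|$.

The actual protocol chooses the first sign arbitrarily and aligns each later eigenvector with the previous estimate. Up to one global sign, this agrees with our convention whenever all $\|E_j\|_{\rm op}$ are below a small constant. The complementary event has probability $O(d^2/N^2)$ and contributes $o(1)$ to $\mathcal R$. All stored vectors are bounded, so rounding with error $1/N$ takes $O(d\log N)$ bits and has negligible effect. Every estimate above is uniform in $v$.

### C.3 The lower bound

Fix a unit vector $v_0$ and identify $v_0^\perp$ with $\mathbb R^d$. Define

$$\Omega(x)=xv_0^\top-v_0x^\top,\qquad R_\theta=e^{\Omega(\theta)},\qquad\theta=\sqrt{\kappa/N}\,w.$$

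Draw the $B_j$ on $v_0^\perp$, independently of $w$, and put $\Sigma_j^0=v_0v_0^\top+B_j$. Set $v=R_\theta v_0$ and $\Sigma_j=R_\theta\Sigma_j^0R_\theta^\top$. This places a prior on $v$ in model (5.1). We include $B_j$ in dataset $j$, which can only help the learner.

Assumptions (I) and (E) hold. The divergence between two of these Gaussian laws is at most a constant times the squared Frobenius distance of their covariances. Also $\|R_\theta-R_{\theta'}\|\le\sqrt2\|\theta-\theta'\|$. Hence $\mathrm{KL}(P_{j,w}\|P_{j,w'})\le C\kappa\|w-w'\|^2$, which gives (S).

We next verify regularity. Given $B_j$, the Fisher information of one sample for $\theta$, in direction $x$, is

$$\tfrac12\big\|(\Sigma_j^0)^{-1/2}[\Omega_\theta(x),\Sigma_j^0](\Sigma_j^0)^{-1/2}\big\|^2,
\qquad
\Omega_\theta(x)=\int_0^1R_{-u\theta}\Omega(x)R_{u\theta}\,du.$$

At $\theta=0$ this equals $x^\top(I-B_j)^2B_j^{-1}x$. Moreover $\|\Omega_\theta(x)\|\le\sqrt2\|x\|$ and $\|\Omega_\theta(x)-\Omega(x)\|\le C\|\theta\|\|x\|$. Since $\mathbb E\|\theta\|\to0$, the prior-averaged Fisher matrix of the batch for $w$ is $\kappa H_j+o(1)$ in operator norm.

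The matrix van Trees inequality bounds the error second-moment matrix below by the inverse of the sum of the prior and averaged Fisher matrices (Gill & Levit, 1995). Applied given $B_j$, it yields, for every $s\ge0$,

$$\liminf_d d^{-1}\operatorname{mmse}(Y_s,D_j)\ge\int(1+s+\kappa h)^{-1}d\eta_j. \tag{C.6}$$

For a unit vector $u$, define the sign-invariant coordinate $\tau(u)=P_{v_0^\perp}uu^\top v_0$. It satisfies

$$\tau(u)=u-v_0+O(\|u-v_0\|^2),\qquad\|\tau(u)-\tau(u')\|\le\sin\angle(u,u'). \tag{C.7}$$

Apply (C.5) to the samples rotated by $R_\theta^\top$. We have $\|R_\theta-I\|_{\rm op}\le\|\theta\|$ and $v=v_0+\theta+O(\|\theta\|^2)$. All quadratic remainders have mean square $O(d^2/N^2)$, so

$$\sqrt N\,\tau(v)\approx\sqrt\kappa\,w,\qquad\sqrt N\,\tau(u_j)\approx\sqrt\kappa\,w+H_j^{-1/2}\xi_j. \tag{C.8}$$

Here $\xi_j$ is standard Gaussian and independent of $(w,B_j)$.

Use $y_j=\sqrt N\,\tau(u_j)$ in rule (C.2). Its error is within $o(d)$ in mean square of a vector with conditional law $N(0,K_s)$. The rule therefore attains (C.6), and the posterior mean is within $o(d)$ of it in mean square. The normalized squared error concentrates, and its limit is continuous in $s$. Thus the dataset is regular, with the same $\varphi_j$ as in Appendix C.1.

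Apply Theorem 3.2(a) to $\widehat w_t=\sqrt{N/\kappa}\,\tau(\widehat v_t)$. Equations (C.7) and (C.8) give $\liminf\mathcal R(\widehat v_t)\ge\rho_t^\kappa$. Letting $\kappa\to\infty$ completes the proof of Corollary 5.1. □

### C.4 Comparison with the full data

With both batches available, use

$$(\widehat H_1+\widehat H_2)^{-1}(\widehat H_1u_1+\widehat H_2u_2). \tag{C.9}$$

The argument of Appendix C.2 bounds its risk by $d^{-1}\mathbb E\operatorname{tr}(H_1+H_2)^{-1}+o(1)$. For the reverse inequality, apply van Trees as in Appendix C.3 with both bulks revealed, and let $\kappa\to\infty$. Hence

$$\mathcal R_{\rm full}=d^{-1}\mathbb E\operatorname{tr}(H_1+H_2)^{-1}+o(1).$$

Put $X=H_1^{-1}$, $K=H_2^{-1}$, $\bar x=d^{-1}\operatorname{tr}X$, $X_0=X-\bar xI$, and $G=(\bar xI+K)^{-1}$. Uniform orientation and independence give $\mathbb E[X_0\mid K]=0$. We use the identities

$$(X^{-1}+K^{-1})^{-1}=K-K(X+K)^{-1}K,$$

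$$(X+K)^{-1}=G-GX_0G+GX_0(X+K)^{-1}X_0G.$$

They imply

$$\operatorname{tr}(\bar x^{-1}I+H_2)^{-1}-\mathbb E\operatorname{tr}(H_1+H_2)^{-1}
=\mathbb E\big\|(X+K)^{-1/2}X_0GK\big\|^2.$$

The first term, divided by $d$, tends to $\rho_2$. On the right, every factor except $X_0$ has singular values bounded above and away from zero. Since $\|X_0\|^2/d\to\mathsf V$, this proves (5.5). The equivalence then follows from Corollary 5.1, because $d\log N=o(d^2)$.

Finally, a volume bound gives an operator-norm $\epsilon$-net of the possible matrices $\widehat H_1$ with at most $(C/\epsilon)^{(d+1)^2}$ elements. Store the nearest element together with a rounded $u_1$, and use them in (C.9). The coefficient matrices change by $O(\epsilon)$ and still sum to the identity. The risk therefore rises by at most $O(\epsilon)+o(1)$. Rescaling $\epsilon$ completes the proof of Corollary 5.2. □
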